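# The optimal number of linear programs for generalized linear fractional programs with given ratio ranges

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many subproblems are needed to solve a generalized linear fractional program (GLFP) with $r\ge2$ ratios to accuracy $\varepsilon$, when the bound may depend only on the weights, the exponents and the ranges of the ratios. Jing, Gao and Huang stated a bound that is a product of $r$ factors, each proportional to $r/\varepsilon$. First, we remove one factor and replace each remaining factor $y$ by at most $1+y/(2e)$, at a cost polynomial in $r$. Second, we give a randomized algorithm that solves at most $(66+o(1))(r-1)!\,\rho^*\varepsilon^{1-r}$ linear programs as $\varepsilon\to0$, where $\rho^*$ is an explicit level-set integral. For every objective in the class, including those with weights of both signs, this is optimal up to an absolute constant among algorithms that access the feasible set through quasiconvex subproblems. Finally, a reduction from circuit satisfiability gives a conditional lower bound on the exponent of $1/\varepsilon$ for explicitly given instances.

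**Keywords:** generalized linear fractional programs; outcome space; covering; computational complexity; lower bounds

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

This paper concerns the generalized linear fractional program

$$\text{GLFP}:\quad\begin{cases}\min\ f(x)=\displaystyle\sum_{i=1}^p\delta_i\prod_{j=1}^{T_i}\left(\frac{c_{ij}^\top x+e_{ij}}{d_{ij}^\top x+f_{ij}}\right)^{\alpha_{ij}}\\ \text{s.t. } x\in\chi:=\{x\in\mathbb R^n\mid Ax\le b\}.\end{cases}$$

Here $\chi$ is a nonempty polytope, all numerators and denominators are positive on $\chi$, and the $\delta_i,\alpha_{ij}$ are nonzero reals. Let $r=\sum_iT_i\ge2$, and number the ratios $z_1,\dots,z_r$. Then $f(x)=F(z(x))$, where $F$ is determined by the weights and exponents. Let $[\underline z_j,\bar z_j]$ be the range of $z_j$ on $\chi$. We assume that no ratio is constant, and put

$$\mathcal T^0=\prod_{j=1}^r[\underline z_j,\bar z_j],\qquad G_j=\max_{\mathcal T^0}|\partial_jF|,\qquad\omega_j=G_j(\bar z_j-\underline z_j).$$

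The GLFP contains sums of linear ratios and linear multiplicative programs, and it arises in applications such as bond portfolio selection [1]. It is NP-hard already for $r=2$ [2].

Most global methods search the outcome rectangle $\mathcal T^0$. Phuong and Tuy [3] treated such problems as monotonic optimization in the space of ratios. Branch-and-bound algorithms based on envelopes or second-order cones appear in [4–6]. Jing, Gao and Huang [7, Theorem 4.3] combined these two relaxations and stated the iteration bound

$$\prod_{j=1}^r\frac{\delta\gamma\lambda\,r(\bar z_j-\underline z_j)}{\varepsilon},\tag{1.1}$$

whose $j$-th factor is at least $2r\omega_j/\varepsilon$ (see Section 6).

A second line of work solves a linear program at each point of a grid. See Depetrini and Locatelli [8], Locatelli [9], Mittal and Schulz [10], and Shen et al. [11], as well as the approximate Pareto sets of [12]. If one ratio is optimized directly and the others are placed on a uniform grid, this approach solves the GLFP with

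$$\prod_{j<r}\left\lceil\frac{(r-1)\omega_j}{\varepsilon}\right\rceil\tag{1.2}$$

linear programs. Geometric grids give analogous bounds for relative error. These grid bounds are the best we know that depend only on $F$, $\mathcal T^0$ and $\varepsilon$.

What is the best possible bound in terms of these data, and can stronger convex relaxations lower it? Our results are as follows.

(*i*) For every $\varepsilon>0$, independent sampling finds an $\varepsilon$-optimal solution with probability at least $1-\beta$ using
$$2r+\Big\lceil e\sqrt r\,\ln(1/\beta)\prod_{j<r}\Big(1+\frac{r\omega_j}{e\varepsilon}\Big)\Big\rceil$$
linear programs. There is also a fixed list of $O(r^{5/2}\ln r)$ times the same product that always succeeds (Theorem 4.1). For small $\varepsilon$ and fixed $\beta$, both improve (1.2) by a factor $e^r/r^{O(1)}$.

(*ii*) Suppose that $\chi$ is accessed by minimizing quasiconvex functions over it. For every $F$ and $\mathcal T^0$, the optimal worst-case number of subproblems for randomized algorithms lies, as $\varepsilon\to0$, between $2/3-o(1)$ and $66+o(1)$ times
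$$(r-1)!\,\rho^*\,\varepsilon^{1-r},$$
where $\rho^*$ is defined in (3.2). The upper bound uses only linear programs. Deterministic algorithms lose at most a factor $O(r^2\ln r)$ (Theorem 5.2).

(*iii*) In the same model and at every accuracy, the optimal number is a covering number of the sublevel sets of $F$, up to logarithmic factors, an additive $O(r)$ and a small change in $\varepsilon$ (Theorems 4.3 and 5.1).

(*iv*) For explicit instances, a running time $O(\varepsilon^{-a}\ell^b)$, with $\ell$ the input length and $b\ge 1$, requires $a\ge r-1-2b$ unless exhaustive search for circuit satisfiability can be improved exponentially (Theorem 5.3).

Our hard instances have denominators with very wide ranges. They do not exclude second-order bounds in the style of Vavasis [13], with a smaller power of $1/\varepsilon$ and constants that depend on those ranges. They show that some dependence on data beyond $F$ and $\mathcal T^0$ is then unavoidable.

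Several ideas come from elsewhere. Random and fractional coverings go back to Rogers [14]; see also [15]. Hiding a good point from an oracle is a standard device [16]. The fact that convex combinations become coordinatewise maxima under extreme scaling underlies $\mathbb B$-convexity [17]. The new steps are a sharp covering estimate in outcome space and a construction showing that, in the worst case, an arbitrary quasiconvex subproblem reveals no more than one orthant test.

Section 2 introduces the linear subproblems, and Section 3 constructs the covers. Section 4 presents the algorithms with their convergence and complexity. Section 5 proves the lower bounds, Section 6 compares the bounds on examples, and Section 7 concludes.

## 2. Equivalent form of the GLFP and its linear subproblems

### 2.1. Equivalent transformation

After inverting ratios where necessary, we may assume that all exponents are positive, as in [7]. All notation refers to this form. Write $z_j(x)=c_j(x)/d_j(x)$ with $c_j,d_j$ affine. Let $\sigma_j$ be the sign of the weight of the term that contains $z_j$, and set $u_j=\sigma_jz_j$. In these coordinates $\mathcal T^0$ becomes a rectangle $\mathcal B=\prod_j[\underline u_j,\bar u_j]$, and

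$$f(x)=\Phi(u(x)),\qquad 0<\partial_j\Phi\le G_j\ \text{ on }\mathcal B,$$

with $\Phi$ smooth. Vector inequalities are read coordinatewise. We write $u=(u',u_r)$ and $\mathcal B'=\prod_{j<r}[\underline u_j,\bar u_j]$.

For $t\in\mathcal B$ and $t'\in\mathcal B'$, define

$$\begin{aligned}\mathrm{LP}(t):&\quad\text{find }x\in\chi\text{ with }\sigma_jc_j(x)\le t_jd_j(x)\text{ for all }j\le r,\\ \mathrm{LP}'(t'):&\quad\min\{u_r(x)\mid x\in\chi,\ \sigma_jc_j(x)\le t_jd_j(x)\text{ for all }j<r\}.\end{aligned}$$

The second problem is a linear program after the Charnes–Cooper transformation [18]. Every solution $x$ of $\mathrm{LP}(t)$ satisfies $f(x)\le\Phi(t)$.

Let $b^j$ be the vertex of $\mathcal B$ whose $j$-th coordinate is lowest and whose other coordinates are highest. Put

$$\underline v=\Phi(\underline u),\qquad\bar v=\min_j\Phi(b^j).$$

A minimizer of $u_j$ over $\chi$ has value at most $\Phi(b^j)$. Hence the $2r$ linear programs that compute $\mathcal B$ also supply a feasible point of value at most $\bar v$. The optimal value $f^*$ lies in $[\underline v,\bar v]$.

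### 2.2. Covers of sublevel sets

Let $S_v=\{u\in\mathcal B\mid\Phi(u)\le v\}$.

**Definition 2.1.** Let $v<w$. A *cover* for $(v,w)$ is a finite set $C\subseteq S_w$ such that every $u\in S_v$ satisfies $u\le t$ for some $t\in C$. A *fractional cover* is a Borel measure $\mu$ on $S_w$ with $\mu\{t\mid t\ge u\}\ge1$ for every $u\in S_v$. Let $\tau(v,w)$ be the least size of a cover and $\tau^*(v,w)$ the least mass of a fractional cover. Set

$$N(\varepsilon)=\sup_{v<\bar v-\varepsilon}\tau(v,v+\varepsilon),\qquad N^*(\varepsilon)=\sup_{v<\bar v-\varepsilon}\tau^*(v,v+\varepsilon).$$

A fine grid shows that these numbers are finite, and the least mass is attained by weak compactness. Both $N$ and $N^*$ are nonincreasing in $\varepsilon$, and otherwise depend only on $F$ and $\mathcal T^0$.

**Lemma 2.1.** Suppose that $S_v\ne\emptyset$.

(a) Some finite $X\subseteq S_v$ cannot be dominated by fewer than $\tau(v,w)$ points of $S_w$.

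(b) If $0<M<\tau^*(v,w)$, there is a finitely supported probability $P$ on $S_v$ with $P\{u\mid u\le t\}\le1/M$ for all $t\in S_w$.

*Proof.* (a) Put $q=\tau(v,w)-1$. For each $u\in S_v$, the tuples in $S_w^q$ that contain a point above $u$ form a closed set. These sets have empty intersection. By compactness, so do finitely many of them.

(b) The measures on $S_w$ of mass at most $M$ form a weakly compact set, and each condition $\mu\{t\ge u\}\ge1$ is weakly closed. So the conditions for some finite $X\subseteq S_v$ already force mass greater than $M$. There are only finitely many sets $\{u\in X\mid u\le t\}$ with $t\in S_w$. Linear programming duality gives nonnegative weights on $X$, of total greater than $M$, under which each of these sets has weight at most one. Normalize the weights. □

## 3. Covering techniques

### 3.1. Covering a rectangle by simplices

A simplex has much larger volume than any rectangle inscribed in it, and this is the source of the gain over grids. The next lemma preserves the gain when the simplex is cut by the boundary of the region.

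**Lemma 3.1.** Let $\kappa\in[0,\infty)^d$ and $\varepsilon>0$. For $J\subseteq\{1,\dots,d\}$, put

$$P_J=\Big\{w\in\prod_{j\in J}[0,\kappa_j]\ \Big|\ \sum_{j\in J}w_j+\sum_{j\notin J}\kappa_j\le\varepsilon\Big\}.$$

Set $\operatorname{vol}P_\emptyset=1$ if $\sum_j\kappa_j\le\varepsilon$, and $\operatorname{vol}P_\emptyset=0$ otherwise. Then

$$\sum_J|J|!\,\varepsilon^{-|J|}\operatorname{vol}P_J\ge1.$$

*Proof.* Scale so that $\varepsilon=1$. If $\sum_j\kappa_j\le1$, the term $J=\emptyset$ suffices. Otherwise, let $E_1,\dots,E_d$ be independent exponential variables of mean one. Almost surely there is a unique $\theta>0$ with $\sum_j\min\{\kappa_j,E_j/\theta\}=1$. The random set $\mathbf J=\{j\mid E_j<\theta\kappa_j\}$ is nonempty.

Fix $J$ with $k=|J|\ge1$, and put $s=1-\sum_{j\notin J}\kappa_j$. Only sets with $s>0$ can occur. Let

$$\Sigma=\Big\{w\in\prod_{j\in J}[0,\kappa_j)\ \Big|\ \sum_{j\in J}w_j=s\Big\},$$

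and let $|\Sigma|$ be its volume after one coordinate is dropped (its cardinality if $k=1$).

The event $\mathbf J=J$ says that $(E_j)_{j\in J}=\theta w$ for some $\theta>0$ and $w\in\Sigma$, and that $E_j\ge\theta\kappa_j$ for $j\notin J$. The map $(\theta,w)\mapsto\theta w$ has Jacobian $s\theta^{k-1}$. Therefore

$$\Pr(\mathbf J=J)=|\Sigma|\int_0^\infty s\theta^{k-1}e^{-\theta s}e^{-\theta(1-s)}\,d\theta=(k-1)!\,s|\Sigma|.$$

The cone with apex $0$ and base $\Sigma$ lies in $P_J$ and has volume $s|\Sigma|/k$. Thus $\Pr(\mathbf J=J)\le k!\operatorname{vol}P_J$. Summing over $J$ proves the lemma. □

Let $Q\subset\mathbb R^{r-1}$ be a closed rectangle with side lengths $\ell_j$, and let $g_1,\dots,g_{r-1}>0$. For $u'\in Q$, put

$$\Delta(u')=\Big\{t'\in Q\ \Big|\ t'\ge u',\ \sum_{j<r}g_j(t_j-u_j)\le\varepsilon\Big\},\qquad\xi_j=\frac{rg_j\ell_j}{e\varepsilon}.$$

Let $\Lambda_J$ be Lebesgue measure on the face of $Q$ where the coordinates outside $J$ are at their upper ends. For $J=\emptyset$ this is a unit point mass. Define

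$$\mu_Q=\sum_J|J|!\prod_{j\in J}\frac{g_j}{\varepsilon}\ \Lambda_J.$$

Finally, let $\pi_Q$ be the following probability on $Q$. The coordinates are independent, and $t_j$ is at its upper end with probability $1/(1+\xi_j)$ and is uniform on its interval otherwise.

**Lemma 3.2.** For every $u'\in Q$,

$$\mu_Q(\Delta(u'))\ge1,\qquad\pi_Q(\Delta(u'))\ge\Big(e\sqrt r\prod_{j<r}(1+\xi_j)\Big)^{-1}.\tag{3.1}$$

Moreover, some set $C_Q\subseteq Q$ of size $O(r^{5/2}\ln r)\prod_{j<r}(1+\xi_j)$ meets every $\Delta(u')$. The implied constant is absolute.

*Proof.* The first inequality is Lemma 3.1 after the substitution $w_j=g_j(t_j-u_j)$. For $1\le k\le r$, we have $k!\le e\sqrt k\,(k/e)^k\le e\sqrt r\,(r/e)^k$. Hence $\mu_Q\le e\sqrt r\prod_j(1+\xi_j)\,\pi_Q$, which gives the second inequality.

For the last claim we use the net theorem [19]: in a family of VC dimension at most $r$, the sets of probability at least $1/M$ can all be met by $O(rM\ln 2M)$ points. The sets $\Delta(u')$ are preimages of upper orthants of $\mathbb R^r$ under $t'\mapsto(t',-\sum_jg_jt_j)$, so their VC dimension is at most $r$.

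Cut the $j$-th side of $Q$ into $m_j=\max\{1,\lfloor\xi_j/r\rfloor\}$ equal parts, and apply (3.1) and the net theorem to each piece. On a piece we may take $M=e\sqrt r\prod_j(1+\xi_j/m_j)$. Since $\xi_j/m_j\le2r$, we have $\ln 2M=O(r\ln r)$. The total number of points is therefore $O(r^{5/2}\ln r)\prod_j(m_j+\xi_j)$. The claim follows from $m_j+\xi_j\le(1+1/r)(1+\xi_j)$. □

### 3.2. The size of an optimal cover

Let $\Omega_v\subseteq\mathcal B'$ be the projection of the level set $\{u\in\mathcal B\mid\Phi(u)=v\}$. This level set is the graph of a function $\psi_v$ over $\Omega_v$. Extend $\psi_v$ to $\mathcal B'$ by the value $\underline u_r$ where $\Phi(u',\underline u_r)>v$, and by $\bar u_r$ where $\Phi(u',\bar u_r)<v$. The partial derivatives of $\Phi$ are bounded above and away from zero, so $\psi_v$ is Lipschitz uniformly in $v$. Define

$$\rho(v)=\int_{\Omega_v}\prod_{j<r}\partial_j\Phi(u',\psi_v(u'))\,du',\qquad\rho^*=\sup_{v<\bar v}\rho(v).\tag{3.2}$$

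Equivalently, $\rho$ is the density of the image under $\Phi$ of the measure $\prod_{j\le r}\partial_j\Phi\,du$ on $\mathcal B$. We have $0<\rho^*<\infty$.

**Theorem 3.1.** For every $F$ and $\mathcal T^0$,

$$\lim_{\varepsilon\to0}\varepsilon^{r-1}N^*(\varepsilon)=(r-1)!\,\rho^*,\qquad\limsup_{\varepsilon\to0}\varepsilon^{r-1}N(\varepsilon)\le O(r^2\ln r)\,(r-1)!\,\rho^*,$$

where the implied constant is absolute.

*Proof.* *Upper bounds.* Partition $\mathcal B'$ into closed rectangles of diameter at most $s$, and fix $v<\bar v$. Every point of $S_v$ lies below a point of the level set $\Phi=v$, as one sees by moving towards $\bar u$. It therefore suffices to cover that level set.

For each cell $Q$ that meets $\Omega_v$, apply Lemma 3.2 with

$$g_j(Q,v)=\max\{\partial_j\Phi(t',\psi_v(u'))\mid t',u'\in Q\}.$$

If $\Phi(u)=v$, $u'\in Q$ and $t'\in\Delta(u')$, then $\Phi(t',u_r)\le v+\varepsilon$. Consequently the point $(t',\psi_{v+\varepsilon}(t'))$ lies in $S_{v+\varepsilon}$ and above $u$. Push the measures $\mu_Q$ forward by $t'\mapsto(t',\psi_{v+\varepsilon}(t'))$, add them, and restrict the sum to $S_{v+\varepsilon}$. The result is a fractional cover of mass at most

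$$(r-1)!\,\varepsilon^{1-r}\sum_{Q\cap\Omega_v\ne\emptyset}\operatorname{vol}Q\prod_{j<r}g_j(Q,v)+O(\varepsilon^{2-r}).$$

The constant in the last term depends on the partition and on the $G_j$, but not on $v$.

As $s\to0$, the sum tends to $\rho(v)$ uniformly in $v$. Indeed, the integrand in (3.2) is Lipschitz uniformly in $v$. A cell that meets $\Omega_v$ without lying in it is contained in the set where $\Phi(u',\underline u_r)$ or $\Phi(u',\bar u_r)$ is within $O(s)$ of $v$. That set has volume $O(s)$, because $\partial_1\Phi$ is bounded away from zero.

Letting first $\varepsilon\to0$ and then $s\to0$ gives the upper bound for $N^*$. For $N$, use the sets $C_Q$ in place of $\mu_Q$, together with Stirling's estimate $(r/e)^{r-1}=O(r^{-1/2}(r-1)!)$.

*Lower bound.* Fix $v<\bar v$. Let $P$ be the measure on the level set $\Phi=v$ given by the integrand in (3.2), so that its mass is $\rho(v)$. Suppose that $t\in S_{v+\varepsilon}$, $u\le t$ and $\Phi(u)=v$. Then $\|t-u\|=O(\varepsilon)$, so

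$$\partial_j\Phi(u)=(1+O(\varepsilon))\,\partial_j\Phi(t),\qquad\sum_{j<r}\partial_j\Phi(t)(t_j-u_j)\le(1+O(\varepsilon))\,\varepsilon.$$

The formula for the volume of a simplex gives

$$P\{u\mid u\le t\}\le(1+O(\varepsilon))\frac{\varepsilon^{r-1}}{(r-1)!},$$

uniformly in $t$. For a fractional cover $\mu$, Fubini's theorem gives $\rho(v)\le\int P\{u\le t\}\,d\mu(t)$. Hence

$$\tau^*(v,v+\varepsilon)\ge(1-O(\varepsilon))\,(r-1)!\,\rho(v)\,\varepsilon^{1-r}.\tag{3.3}$$

Now let $\varepsilon\to0$ and take the supremum over $v$. □

**Remark 3.1.** If $\Phi$ is linear, then (3.3) holds for every $\varepsilon>0$ without the factor $1-O(\varepsilon)$.

## 4. Algorithms, global convergence, and computational complexity

### 4.1. Two outcome space algorithms

**Definition 4.1.** A point $x\in\chi$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

The first algorithm makes a single pass through a list. The second adapts its list to the level being tested.

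---

**Algorithm 1** (single pass)

**Step 0.** Compute $\mathcal B$.

**Step 1.** Choose a finite list $C\subseteq\mathcal B'$ as in Theorem 4.1.

**Step 2.** Solve $\mathrm{LP}'(t')$ for each $t'\in C$. Return the best feasible point found.

---

**Algorithm 2** (level search, with a parameter $0<h<\varepsilon$)

**Step 0.** Compute $\mathcal B$ and a point $\hat x\in\chi$ with $f(\hat x)\le\bar v$. Put $\gamma_k=\varepsilon-h+(3/2)^kh$, and let $K$ be the least integer $k\ge0$ with $\gamma_k\ge\bar v-\underline v$. Set $UB=\bar v$, $LB=\bar v-\gamma_K$ and $k=K$.

**Step 1.** (Termination) If $k=0$, return $\hat x$.

**Step 2.** (Covering) Put $v=UB-\gamma_{k-1}$ and $w=LB+\gamma_{k-1}$. In the deterministic version, let $C$ be a smallest cover for $(v,w)$. In the randomized version, take a fractional cover $\mu$ of least mass $M$, and let $C$ consist of $\lceil(k+1)M\rceil$ independent samples from $\mu/M$. If $M=0$, then $C$ is empty.

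**Step 3.** (Updating bounds) Solve $\mathrm{LP}(t)$ for each $t\in C$. If one of them has a solution, store it as $\hat x$ and set $UB=w$. Otherwise set $LB=v$.

**Step 4.** Decrease $k$ by one and go to Step 1.

---

The lists and covers do not depend on $\chi$ beyond $\mathcal T^0$. We count linear programs, and we do not bound the time needed to construct deterministic lists or optimal covers. The random lists in Theorem 4.1 need no such construction.

### 4.2. Global convergence

**Theorem 4.1.** Let $\varepsilon>0$ and $0<\beta<1$. Apply Lemma 3.2 with $Q=\mathcal B'$ and $g_j=G_j$, so that $\xi_j=r\omega_j/(e\varepsilon)$.

(a) With the list $C_Q$, of size $O(r^{5/2}\ln r)\prod_{j<r}(1+\xi_j)$, Algorithm 1 returns an $\varepsilon$-optimal point.

(b) With $\lceil e\sqrt r\ln(1/\beta)\prod_{j<r}(1+\xi_j)\rceil$ independent samples from $\pi_Q$, it does so with probability at least $1-\beta$.

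(c) Suppose that all $\delta_i>0$, and let $D_j$ be the sum of the exponents in the term containing $z_j$. In (b), replace $\xi_j$ by
$$\frac{(1+\varepsilon)D_j\ln(\bar z_j/\underline z_j)}{e\varepsilon},$$
and replace uniform sampling of $t_j$ by uniform sampling of $\ln t_j$. Then, with probability at least $1-\beta$, the output has value at most $(1+\varepsilon)f^*$.

*Proof.* Let $u=u(x^*)$ for an optimal $x^*$. If $t'\ge u'$, then $x^*$ is feasible for $\mathrm{LP}'(t')$. The solution $x$ of that program satisfies $u(x)\le(t',u_r)$, so $f(x)\le\Phi(t',u_r)$. For $t'\in\Delta(u')$ this is at most $f^*+\varepsilon$. Parts (a) and (b) now follow from Lemma 3.2.

In (c) we have $u=z$. Let $\alpha_j$ be the exponent of $z_j$. Let $a_j$ be $\alpha_j/D_j$ times the fraction of $f^*$ contributed at $x^*$ by the term containing $z_j$. Then $\sum_{j\le r}a_j=1$. The weighted arithmetic–geometric mean inequality, applied within each term, gives

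$$\frac{\Phi(t',u_r)}{\Phi(u)}\le1+\sum_{j<r}w_j,\qquad w_j=a_j\big((t_j/u_j)^{D_j}-1\big).$$

Apply Lemma 3.1 to $w$, with $\kappa_j$ the value of $w_j$ at $t_j=\bar z_j$. We have $dw_j=D_j(a_j+w_j)\,d\ln t_j$. On $P_J$, with $k=|J|\ge1$, the same mean inequality gives $\prod_{j\in J}(a_j+w_j)\le((1+\varepsilon)/k)^k$. Since $k!/k^k\le e\sqrt r\,e^{-k}$, we obtain

$$1\le e\sqrt r\sum_J\prod_{j\in J}\frac{(1+\varepsilon)D_j}{e\varepsilon}\ \operatorname{vol}_{\ln}P_J,$$

where $\operatorname{vol}_{\ln}$ is volume in the coordinates $\ln t_j$. The sum equals $\prod_j(1+\xi_j)$ times the probability that one sample satisfies $t'\ge u'$ and $\sum_jw_j\le\varepsilon$. This proves (c). □

**Theorem 4.2.** The deterministic version of Algorithm 2 returns an $\varepsilon$-optimal point. The randomized version does so with probability greater than $2/3$.

*Proof.* At the start of round $k$, the updates ensure that

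$$UB-LB=\gamma_k,\qquad f(\hat x)\le UB\le\bar v.$$

Initially $LB\le f^*$. This inequality can be lost only in a round where $f^*<v$ and every tested program is infeasible. In such a round $u(x^*)\in S_v$, and no point of $C$ lies above $u(x^*)$.

That is impossible for a cover. For a random list it has conditional probability at most $e^{-k-1}$, and $\sum_{k\ge1}e^{-k-1}<1/3$. If it never happens, then $f(\hat x)-f^*\le\gamma_0=\varepsilon$ at termination. □

### 4.3. Computational complexity

**Theorem 4.3.** Algorithm 2 has $K\le\lceil\log_{3/2}(1+(\bar v-\underline v)/h)\rceil$ rounds. Its deterministic and randomized versions solve at most

$$2r+KN(\varepsilon-h)\qquad\text{and}\qquad2r+K\lceil(K+1)N^*(\varepsilon-h)\rceil$$

linear programs, respectively. If $h=\varepsilon/r$ and $\varepsilon\to0$ with $F$ and $\mathcal T^0$ fixed, they solve at most

$$O(r^2\ln r)\,(r-1)!\,\rho^*\varepsilon^{1-r}\qquad\text{and}\qquad(66+o(1))\,(r-1)!\,\rho^*\varepsilon^{1-r}$$

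linear programs, respectively.

*Proof.* The bound on $K$ follows from its definition. In round $k$ we have $w<UB\le\bar v$ and

$$\varepsilon_k:=w-v=2\gamma_{k-1}-\gamma_k=\varepsilon-h+\tfrac12(3/2)^{k-1}h.$$

The round therefore costs at most $N(\varepsilon_k)$ or $\lceil(k+1)N^*(\varepsilon_k)\rceil$ programs. Since $\varepsilon_k\ge\varepsilon-h$, the first two bounds follow.

For $h=\varepsilon/r$, Bernoulli's inequality gives

$$\Big(\frac{\varepsilon}{\varepsilon_k}\Big)^{r-1}=\Big(1-\frac1r\Big)^{1-r}\Big(1+\frac{(3/2)^{k-1}}{2(r-1)}\Big)^{1-r}\le2e\Big(\frac23\Big)^{k-1}.$$

Fix $\theta>0$. By Theorem 3.1, there is $\eta_0>0$ such that $N^*(\eta)\le(1+\theta)(r-1)!\rho^*\eta^{1-r}$ for all $\eta\le\eta_0$. The rounds with $\varepsilon_k>\eta_0$, the ceilings and Step 0 together cost $O(\ln^2(1/\varepsilon))=o(\varepsilon^{1-r})$. For the other rounds, use

$$\sum_{k\ge1}2e(k+1)(2/3)^{k-1}=24e<66.$$

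The deterministic bound follows in the same way. □

The last bound remains valid if the optimal fractional covers are replaced by the explicit measures in the proof of Theorem 3.1, for a sufficiently fine partition that does not depend on $\varepsilon$.

## 5. Optimality of the bounds

### 5.1. Algorithms that solve quasiconvex subproblems

We use the following model. An algorithm knows $F$, $\mathcal T^0$ and the affine functions $c_j,d_j$. It learns about $\chi$ through adaptive *queries*. A query is a quasiconvex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose minimum over $\chi$ is attained. The answer is a minimizer, or "infeasible" if the minimum is $+\infty$. The algorithm must work whichever minimizer is returned, and all other computation is free.

Every linear program in Algorithms 1 and 2 is a query. So is a convex relaxation with the constraint $x\in\chi$ and auxiliary variables, such as the relaxation of [7], because the auxiliary variables can be minimized out.

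Let $Q_{\rm det}(\varepsilon)$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-optimal point of every GLFP with the given $F$ and $\mathcal T^0$. Define $Q_{\rm ran}(\varepsilon)$ likewise for randomized algorithms with success probability at least $2/3$.

The hard instances have $n=2r$ variables $x=(c_1,\dots,c_r,d_1,\dots,d_r)$, which serve as the numerators and denominators. For $R>0$, lift $u\in\mathcal B$ to the point $x(u)$ given by

$$d_j=e^{Ru_j},\qquad c_j=\sigma_ju_je^{Ru_j}.$$

Its signed ratio vector is $u$. Any convex combination of lifts has positive coordinates, and its signed ratio vector lies in $\mathcal B$. For a tuple $\mathbf u=(u^1,\dots,u^r)\in\mathcal B^r$, let $t(\mathbf u)$ be the coordinatewise maximum, and put $\bar x(\mathbf u)=\frac1r\sum_lx(u^l)$.

**Lemma 5.1.** Let $\mathcal U\subset\mathcal B^r$ be finite, and let $x\in\operatorname{conv}\{\bar x(\mathbf u)\mid\mathbf u\in\mathcal U\}$. Then some $\mathbf u\in\mathcal U$ satisfies

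$$u_j(x)\ge t_j(\mathbf u)-\frac{2\ln r}{R}\qquad\text{for all }j.$$

*Proof.* The point $x$ is a convex combination of lifts, and each lift satisfies $R\sigma_jc_j=d_j\ln d_j$. Convexity of $y\ln y$ gives $R\sigma_jc_j(x)\ge d_j(x)\ln d_j(x)$, that is, $Ru_j(x)\ge\ln d_j(x)$.

The linear function $y\mapsto\sum_jd_j(y)/d_j(x)$ equals $r$ at $x$. It is therefore at most $r$ at some $\bar x(\mathbf u)$. For this tuple and every $j$,

$$r\,d_j(x)\ge d_j(\bar x(\mathbf u))\ge e^{Rt_j(\mathbf u)}/r.$$

Taking logarithms proves the lemma. □

**Theorem 5.1.** For every $F$, $\mathcal T^0$ and $\varepsilon>0$,

$$Q_{\rm det}(\varepsilon)\ge N(\varepsilon)-1,\qquad Q_{\rm ran}(\varepsilon)\ge\tfrac23N^*(\varepsilon)-1.$$

Both bounds hold already for polytopes in $\mathbb R^{2r}$.

*Proof.* Fix $v<\bar v-\varepsilon$ with $S_v\neq\emptyset$; if there is none, the claim is trivial. Let $X\subseteq S_v$ be finite.

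*The instances.* Let $\mathcal U$ consist of all $\mathbf u\in X^r$ with $\Phi(t(\mathbf u))>v+\varepsilon$, together with the $r$ tuples $(b^j,\dots,b^j)$. The latter satisfy the same inequality, since $\Phi(b^j)\ge\bar v$. Put

$$\chi_0=\operatorname{conv}\{\bar x(\mathbf u)\mid\mathbf u\in\mathcal U\},\qquad\chi_u=\operatorname{conv}(\chi_0\cup\{x(u)\})\quad(u\in X).$$

Each of these polytopes contains all the points $x(b^j)$, so its outcome rectangle is exactly $\mathcal T^0$. By Lemma 5.1,

$$\min_{\chi_0}f\ge\min_{\mathbf u\in\mathcal U}\Phi(t(\mathbf u))-\frac{2\ln r}{R}\sum_jG_j.$$

Choose $R$ so large that the right side exceeds $v+\varepsilon$. The optimal value over $\chi_u$ is at most $v$. Thus no point of $\chi_0$ is $\varepsilon$-optimal for $\chi_u$.

*What a convex set can detect.* Let $E$ be a convex set disjoint from $\chi_0$, and put

$$B(E)=\{u\in X\mid\chi_u\cap E\ne\emptyset\}.$$

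We claim that $B(E)$ lies below a single point of $S_{v+\varepsilon}$. Consider

$$\hat E=\{x\mid\operatorname{conv}(\chi_0\cup\{x\})\cap E\ne\emptyset\}=\{(1+\theta)y-\theta y_0\mid y\in E,\ y_0\in\chi_0,\ \theta\ge0\}.$$

The first description shows that $\hat E$ is disjoint from $\chi_0$, and the second shows that it is convex. If $B(E)\ne\emptyset$, its coordinatewise maximum equals $t(\mathbf u)$ for some $\mathbf u\in B(E)^r$. By convexity, $\bar x(\mathbf u)\in\hat E$. Hence $\bar x(\mathbf u)\notin\chi_0$, so $\mathbf u\notin\mathcal U$ and $\Phi(t(\mathbf u))\le v+\varepsilon$. This proves the claim.

*The adversary.* Fix an answer on $\chi_0$ for each query. On $\chi_u$, give the same answer whenever it is valid. Take an algorithm that makes at most $q$ queries, fix its random choices, and run it on $\chi_0$.

To each query $g$, associate the convex set $E=\{x\mid g(x)<\min_{\chi_0}g\}$. The answer remains valid on $\chi_u$ unless $u\in B(E)$. To the output $\hat x$, associate $E=\{\hat x\}\setminus\chi_0$.

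Suppose that $u$ lies in none of these at most $q+1$ sets $B(E)$. Then the run on $\chi_u$ is identical to the run on $\chi_0$. Its output lies either in $\chi_0$ or outside $\chi_u$, so the algorithm fails on $\chi_u$. By the claim, the set of $u$ on which it succeeds is dominated by $q+1$ points of $S_{v+\varepsilon}$.

For a deterministic algorithm, take $X$ from Lemma 2.1(a). This gives $q+1\ge\tau(v,v+\varepsilon)$. For a randomized algorithm, take $P$ from Lemma 2.1(b), let $X$ be its support, and draw $u$ from $P$. The success probability is at most $(q+1)/M$, so $q+1\ge\frac23M$. Let $M$ tend to $\tau^*(v,v+\varepsilon)$, and take suprema over $v$. □

Theorems 3.1, 4.2, 4.3 and 5.1 together give the main result.

**Theorem 5.2.** Fix any objective $F$ of the GLFP with $r\ge2$ ratios and any nondegenerate outcome rectangle $\mathcal T^0$. In the query model above,

$$\frac23\le\liminf_{\varepsilon\to0}\frac{\varepsilon^{r-1}Q_{\rm ran}(\varepsilon)}{(r-1)!\,\rho^*}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^{r-1}Q_{\rm ran}(\varepsilon)}{(r-1)!\,\rho^*}\le66.$$

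For $Q_{\rm det}$, the corresponding lower and upper limits lie between $1$ and $O(r^2\ln r)$. Algorithm 2 attains the upper bounds using linear programs only.

### 5.2. Explicitly given instances

An algorithm that inspects the rows of $A$ falls outside the query model. For such algorithms we give a reduction. The Exponential Time Hypothesis has recently been disproved (see [20]), so we start from general Boolean circuits, whose size may be much larger than their number of inputs.

**Theorem 5.3.** Fix $r\ge2$, $a\ge0$ and $b\ge1$. Suppose that every rational instance of the problem of minimizing a sum of $r$ linear ratios with values in $[1,2]$ can be solved to accuracy $\varepsilon$ in time $O(\varepsilon^{-a}\ell^b)$, where $\ell$ is the input length. Then satisfiability of circuits with $\nu$ inputs and $s\ge\nu$ NAND gates can be decided in time $2^{(a+2b)\nu/(r-1)}s^{O(1)}$.

*Proof.* Put $k=\lceil\nu/(r-1)\rceil$ and

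$$m=(r-1)2^k,\qquad\theta=\frac{2^{-s-2}}{2r(m+1)},\qquad W=\theta^{-2r}.$$

The variables are probability vectors $\mu_1,\dots,\mu_r$ on $\{0,\dots,m+1\}$, and one variable in $[0,1]$ for each input and each gate. Let $Y_j$ have law $\mu_j$. Assign the circuit inputs to distinct positions among the $k$ lowest bits of $Y_1,\dots,Y_{r-1}$. Impose the following linear constraints:

- each input variable equals the expectation of its bit;
- a gate $y$ with inputs $y_1,y_2$ satisfies $y_1+y_2-1\le1-y\le\min\{y_1,y_2\}$;
- $\sum_j\mathbb EY_j\ge m$ and $y_{\rm out}+\mu_r(m+1)\ge1$.

This polytope is nonempty, as point masses with $Y_r=m+1$ show. Minimize the sum of the $r$ linear ratios

$$1+\frac{\zeta_j}{m+1},\qquad\zeta_j=\frac{\mathbb E[Y_jW^{Y_j}]}{\mathbb E[W^{Y_j}]},$$

to accuracy $\varepsilon=1/(4(m+1))$. The instance has length $m^2s^{O(1)}$ and can be written down in that time. The assumed algorithm therefore runs within the stated bound.

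Suppose that the circuit is satisfiable. Encode a satisfying input by constants $Y_1,\dots,Y_{r-1}<2^k$, and take $Y_r=m-\sum_{j<r}Y_j$. This gives a feasible point with $\sum_j\zeta_j=m$. Hence the returned point has $\sum_j\zeta_j\le m+1/4$. At that point put $t_j=\lfloor\zeta_j+1/(2r)\rfloor$, so that $\sum_jt_j\le m$.

Convexity of $y\ln y$ gives $\mathbb EW^{Y_j}\le W^{\zeta_j}$. By Markov's inequality, $\Pr(Y_j>t_j)\le W^{-1/(2r)}=\theta$. Since $\sum_j\mathbb E(Y_j-t_j)\ge0$, we also have

$$\sum_j\Pr(Y_j<t_j)\le\sum_j\mathbb E(t_j-Y_j)_+\le\sum_j\mathbb E(Y_j-t_j)_+\le r(m+1)\theta.$$

Thus $\Pr(Y_j\ne t_j)\le2^{-s-2}$ for every $j$.

Each input variable is therefore within $2^{-s-2}$ of the corresponding bit of $t$. The gate constraints at most double this error at each gate, so $y_{\rm out}$ is within $1/4$ of the value of the circuit on those bits. As $t_r\le m$, we have $\mu_r(m+1)\le1/4$ and hence $y_{\rm out}\ge3/4$. So the bits of $t$ satisfy the circuit.

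To decide satisfiability, read from each $\mu_j$ the symbol of mass greater than $1/2$, rejecting if there is none, and evaluate the circuit on the resulting bits. □

Consequently $a\ge r-1-2b$, unless circuit satisfiability can be solved in time $2^{(1-\eta)\nu}s^{O(1)}$ for some $\eta>0$. Under this proviso, if $b$ does not depend on $r$, the exponent of $1/\varepsilon$ is at least $r-O(1)$.

## 6. Comparison with existing bounds

In (1.1), $\delta=\max_i|\delta_i|$, the number $\gamma$ bounds certain secant slopes of the exponential function, and $\lambda$ bounds the quotients $2\alpha_{ij}/\underline z_{ij}$. In [7] the last two are defined on the current rectangle, so a worst-case bound must use their suprema over the subrectangles of $\mathcal T^0$. Then $\gamma$ is the largest value on $\mathcal T^0$ of any product $\prod_jz_{ij}^{\alpha_{ij}}$, and $G_j\le\delta\gamma\lambda/2$. Hence $\xi_j$ in Theorem 4.1(a) and (b) is at most $1/(2e)$ times the $j$-th factor of (1.1).

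**Example 6.1.** Let $F(z)=\sum_jz_j$ on $[1,2]^r$. Then $\rho$ is the density of a sum of $r$ independent uniform variables. Its maximum is $\Theta(r^{-1/2})$ and is attained at $3r/2\le\bar v=2r-1$. Thus $(r-1)!\rho^*=\Theta((r/e)^{r-1})$.

Since $\rho(3r/2)\ge1/r$, Remark 3.1 and Theorem 5.1 also give, for every $0<\varepsilon<r/2-1$,

$$Q_{\rm ran}(\varepsilon)\ge\frac2{3r}\Big(\frac r{e\varepsilon}\Big)^{r-1}-1.$$

So the constant $e$ in the definition of $\xi_j$ cannot be increased.

**Example 6.2.** Let $F(z)=\prod_jz_j$ on $[1,\kappa]^r$, with $L=\ln\kappa\ge1$. Here $\bar v=\kappa^{r-1}$. For $v=\bar ve^{-a}$ with $a\ge 0$, the substitution $y_j=L-\ln z_j$ gives

$$\rho(v)=v^{r-1}\operatorname{vol}\Big\{y\in[0,L]^{r-1}\ \Big|\ a\le\sum_jy_j\le L+a\Big\}\le\frac{(\bar ve^{-a}(L+a))^{r-1}}{(r-1)!}\le\frac{(\bar vL)^{r-1}}{(r-1)!}.$$

Equality is approached as $a\to0$. Hence $(r-1)!\rho^*=(\kappa^{r-1}\ln\kappa)^{r-1}$, and the factor $r^r$ in (1.1) disappears.

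**Table 1.** Numbers of subproblems as $\varepsilon\to0$. The constants in the last row are absolute.

| Bound | Example 6.1 | Example 6.2 |
|---|---|---|
| Bound (1.1) of [7] | $(4r/\varepsilon)^r$ | $(2r\kappa^r(\kappa-1)/\varepsilon)^r$ |
| Uniform grid (1.2) | $((r-1)/\varepsilon)^{r-1}$ | $((r-1)\kappa^{r-1}(\kappa-1)/\varepsilon)^{r-1}$ |
| Optimal randomized count | $\Theta\big((r/(e\varepsilon))^{r-1}\big)$ | $\Theta\big((\kappa^{r-1}\ln\kappa/\varepsilon)^{r-1}\big)$ |

These are worst-case counts. We make no claim about running times on typical instances.

## 7. Conclusions

When only the objective $F$ and the ranges of the ratios may enter the bound, the number of quasiconvex subproblems needed for the GLFP is governed by coverings of sublevel sets by orthants. For randomized algorithms and small $\varepsilon$, it equals $(r-1)!\rho^*\varepsilon^{1-r}$ up to an absolute constant. Linear programs attain this count, so stronger convex relaxations within the query model can improve it by at most a constant factor.

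Two questions remain open. One is whether deterministic algorithms need an extra factor that grows with $r$. The other is to find an equally sharp formula when the ranges of the denominators are also prescribed.
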